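# On the Cost of Anonymity in Points-Based Rewards Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** One reason to offer all customers the same rewards program is to avoid acting on who they are. Existing algorithms for learning such a program nonetheless need every customer's type. We ask what the seller in a "Buy $N$, Get One Free" program can learn when each customer has her own unknown purchase curve and the data carry no labels. We first show that a seller who pools the data and re-optimizes climbs the *geometric mean* of customers' revenues, and may lose almost all of her revenue by doing so. Our main result is that the stamp dates on a *single* completed card remove this problem. They give an exactly unbiased, $[0,1]$-valued estimate of the holder's long-run revenue under every threshold up to the card's own. The estimator is unique, and its values are the Taylor coefficients whose positivity Szegő proved in 1933. From it we build an algorithm that sees only unlinked cards, never raises the threshold, and has regret $\widetilde O(\sqrt{LMT}+LM)$. Here $M$ is the number of customers, $T$ is the horizon, and $L$ bounds the expected time to complete a card. Observing types would not improve the leading term. Finally, one card per customer determines the best uniform revenue to within $O(1/\sqrt M)$, but the value of personalization only to within $\Theta(1/\log M)$.

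**Keywords:** revenue management, rewards programs, unobserved heterogeneity, unbiased estimation, online learning

## 1. Introduction

The paper stamp card is among the simplest loyalty programs in use. A customer collects a stamp with each purchase, hands in the full card for a free item, and takes a blank one. Such "Buy $N$, Get One Free" (BNGO) programs work because customers buy more often as the reward comes closer, an effect known as *points pressure* (Kivetz et al. 2006, Hartmann and Viard 2008). A short card keeps customers close to the reward, while a long card gives away fewer items. The right length depends on purchase behavior that the seller must learn.

Hssaine, Hu, and Pike-Burke (2025) recently showed that a seller loses little by keeping such a program *consistent*. Personalized thresholds earn at most $\pi^2/6$ times as much as the best single threshold. Moreover, that threshold can be learned with $\widetilde O(\sqrt{MT})$ regret by a *devaluation-free* algorithm, meaning one that never raises it. Part of their case for a single threshold is the legal and reputational risk of sorting customers into segments.

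Their learning algorithms, however, still sort customers into segments. The seller observes each customer's type, assumes that customers of one type behave identically, and fits a parametric model to each type. The offer is uniform, but finding it requires the information that personalization would. A café with a box of redeemed cards has no such information, and cannot even tell whether two cards came from the same person. This leads to our research questions:

> *What does a seller end up optimizing if she ignores differences between customers? Can she learn the best uniform program, without devaluing points, if she can never tell customers apart?*

We work in the model of Hssaine et al., with two assumptions removed. There are no types, so all $M$ customers may behave differently, and purchase probabilities have no parametric form.

### 1.1. Main Contributions

**The hidden objective of pooling.** The obvious use of unlabeled data is to fit one purchase curve to everyone. We show that this curve fits the long-run data exactly, and that every change of threshold it recommends increases the geometric mean of the customers' revenues (Theorem 1). The seller thus gives a lapsed customer the same weight as her best one. In general, the resulting loss is unbounded. If lighter buyers are the more responsive ones, a seller who settles at threshold $N$ earns at least $N/(N+1)$ of the optimum, and this is tight (Theorem 2).

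**An unbiased estimate from one card.** Long-run revenue is a nonlinear function of a customer's purchase probabilities, and a card contains only one waiting time for each of them. We show that one card nevertheless gives an unbiased estimate of that revenue, under the card's threshold and under every lower one (Theorem 3). The estimate lies in $[0,1]$ whatever the customer's behavior. One card from each customer therefore gives the whole revenue curve at the parametric rate, with no assumption on the population. The same cards reveal the value of personalization only at a logarithmic rate (Theorem 4). In this sense a uniform program is exponentially easier to evaluate than a personalized one.

**Anonymous, devaluation-free learning.** A box of cards over-represents frequent customers. We correct for this exactly, again one card at a time, and obtain a devaluation-free algorithm with regret $\widetilde O(\sqrt{LMT}+LM)$ (Theorem 6). The first term is unavoidable for devaluation-free policies that see everything (Theorem 5). Compared with the guarantee of Hssaine et al., ours needs no types, link function or mixing-time bound. Its leading term does not grow with the number of distinct behaviors, and scales as $\sqrt{N_{\max}}$ instead of $N_{\max}$ in the largest threshold.

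**Paper organization.** Section 2 gives the model. Section 3 analyzes pooling, and Section 4 develops the one-card estimator. Section 5 defines the learning problem, Section 6 presents the algorithm, and Section 7 concludes. Proofs not given in the text are in the appendices.

### 1.2. Related Literature

**Frequency rewards programs.** Liu et al. (2021) analyze BNGO programs when customer behavior is known. The closest work to ours is Hssaine et al. (2025). We take from them the model, the revenue formula, the definition of regret, and the device of offering the largest threshold not yet ruled out. They examine unmodeled heterogeneity numerically and leave unknown types as an open direction. Empirically, responses to rewards vary widely, and light buyers tend to respond most (Liu 2007).

**Learning under misspecification and monotonicity constraints.** Repeatedly fitting a wrong model to data produced by one's own decisions is the subject of the spiral-down effect (Cooper et al. 2006) and of Berk–Nash equilibrium (Esponda and Pouzo 2016). Our stable thresholds are fixed points of this kind. What is special here is that the iteration is a minorize–maximize scheme (Hunter and Lange 2004) for an objective that the seller never chose. Chen (2021) and Salem et al. (2021) study learning with monotone actions, and Zhao and Chen (2019) study one-sided feedback. These papers take unbiased reward observations as given, whereas constructing them is our main task.

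**Unbiased estimation under heterogeneity.** Averaging individual fits over many short histories usually leaves a bias that does not vanish (Neyman and Scott 1948). One remedy is to find functions of the data whose expectations are correct for every value of the individual's parameters (see, e.g., Bonhomme 2012). Reading unbiased estimators off a power series is classical for inverse binomial sampling (Haldane 1945, DeGroot 1959), although the result need not be bounded or nonnegative. Simulation methods for steady-state means (Glynn and Rhee 2014) and reciprocal means (Moka et al. 2019) draw a random amount of data from one and the same source, which an anonymous seller cannot do. Our logarithmic rate uses the polynomial approximation method of Lepski et al. (1999) and Cai and Low (2011).

**Power series with positive coefficients.** Answering a question of Friedrichs and Lewy about the discretized wave equation, Szegő (1933) proved that the reciprocal of $\sum_i\prod_{k\ne i}(1-z_k)$ has positive Taylor coefficients. These coefficients are integrals of products of Laguerre polynomials (see Askey and Gasper 1972). We include a short proof of positivity in the determinantal style of Ismail and Tamhankar (1979) and Scott and Sokal (2014), and claim no novelty for it. To our knowledge, the use of these coefficients to estimate a long-run reward is new.

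## 2. Preliminaries

**Technical notation.** We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. For vectors $z$ and $w$, we write $z^w=\prod_\tau z_\tau^{w_\tau}$. The notation $\widetilde O$ hides polylogarithmic factors in $M$, $T$ and $N_{\max}$.

**The BNGO program.** A seller offers one product, at a price normalized to one, to $M$ customers in each period. She chooses a threshold $N\in[N_{\max}]$, or runs no program, which we denote by $N=\infty$. A customer with balance $s$ has $\tau=(N-s)^+$ points to redemption. If $\tau>0$, she may buy the product and gain a point. If $\tau=0$, she may take it for free, which resets her balance to zero.

**Behavioral model.** Customer $j$ buys or redeems with probability $\phi_j(\tau)$, independently of everything else given $\tau$. Her *curve* $\phi_j:\{0,\dots,N_{\max}\}\to(0,1]$ is non-increasing and otherwise arbitrary. Without a program, she buys with a baseline probability $\bar\phi_j\in[0,\phi_j(N_{\max})]$. In our examples, baselines are zero unless stated otherwise.

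**Cards.** A card is issued in the first period and in the period after each redemption. A card completed under threshold $N$ is recorded as $W=(W_0,\dots,W_N)$, where $W_\tau$ counts the idle periods spent at $\tau$ points to redemption. For customer $j$, these counts are independent, with
$$\mathbb P(W_\tau=w)=\phi_j(\tau)\,(1-\phi_j(\tau))^w,\qquad w=0,1,2,\dots$$
The card's duration is $C=\sum_{\tau=0}^N(W_\tau+1)$. Its mean is $L_j(N)=\sum_{\tau=0}^N1/\phi_j(\tau)$.

**Objective.** Each card carries $N$ paid purchases. As in Proposition 1 of Hssaine et al. (2025), the long-run revenues per period are therefore
$$R_j(N)=\frac{N}{L_j(N)},\qquad R_j(\infty)=\bar\phi_j,\qquad R(N)=\frac1M\sum_{j=1}^MR_j(N).$$
Taking maxima over $[N_{\max}]\cup\{\infty\}$, let
$$\mathcal R^{\text{non-pers}}=\max_NR(N),\qquad \mathcal R^{\text{pers}}=\frac1M\sum_j\max_NR_j(N).$$
The *value of personalization* is $\mathrm{VoP}=\mathcal R^{\text{pers}}/\mathcal R^{\text{non-pers}}$. The seller knows $M$ and her average revenue without a program, $R(\infty)$.

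**Discussion of modeling assumptions.** By anonymity we mean that the seller uses no labels and no links between cards. We do not claim a formal privacy guarantee. Our estimator relies on waiting times being independent and geometric for a given customer, which is a consequence of the behavioral model. Across a mixed population, the waiting times on a card are in general neither independent nor geometric.

## 3. On the Hidden Objective of Pooling

Consider a seller who treats all customers as one type. To isolate the effect of this choice, we give her unlimited data. Under threshold $N$, customer $j$ leaves each state $\tau$ at long-run rate $1/L_j(N)$, and spends a fraction $1/(\phi_j(\tau)L_j(N))$ of her time there. The pooled purchase frequency at $\tau$ thus converges to the value $\tilde\phi_N(\tau)$ given by
$$\frac1{\tilde\phi_N(\tau)}=\frac{\sum_j1/(\phi_j(\tau)L_j(N))}{\sum_j1/L_j(N)},\qquad 0\le\tau\le N.\tag{1}$$
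This curve is non-increasing. A homogeneous population following it would have exactly the observed revenue and distribution of balances, so these statistics give no sign of misspecification.

The seller's forecast for a threshold $n\le N$ is $\tilde R_N(n)=n/\sum_{\tau=0}^n\tilde\phi_N(\tau)^{-1}$. Call $N$ *stable* if $n=N$ maximizes this forecast. *Pooled descent* starts at $N_{\max}$. While the current threshold is not stable, it moves to a maximizer of the forecast and collects fresh data. Let
$$G(N)=\prod_{j=1}^MR_j(N)^{1/M}.$$

**Theorem 1.** *For all $1\le n\le N\le N_{\max}$,*
$$\frac{\tilde R_N(n)}{R(N)}=\Bigg(\frac1M\sum_j\frac{R_j(N)}{R_j(n)}\Bigg)^{-1}\le\frac{G(n)}{G(N)}.\tag{2}$$
*Hence every step of pooled descent strictly increases $G$, and every maximizer of $G$ over $[N_{\max}]$ is stable. Moreover, the seller's ranking of thresholds does not change if each curve $\phi_j$ is multiplied by its own constant.*

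*Proof.* Sum (1) over $\tau\le n$. The numerator becomes
$$\sum_j\frac{L_j(n)}{L_j(N)}=\frac nN\sum_j\frac{R_j(N)}{R_j(n)},$$
and the denominator is $MR(N)/N$. This gives the equality, and in particular $\tilde R_N(N)=R(N)$. The inequality is the AM–GM inequality. A step from $N$ to $n$ makes the left side of (2) exceed one, so $G(n)>G(N)$. Finally, rescaling $\phi_j$ leaves $R_j(N)/R_j(n)$ unchanged. ∎

When the seller forecasts a 10% gain, she is thus guaranteed a gain of at least 10% in $G$. Her revenue may fall. To quantify the loss, call a population *ordered* if customers can be indexed so that, for all $i<j$, the ratio $\phi_i(\tau)/\phi_j(\tau)$ is at most one and non-increasing in $\tau$. In words, lighter buyers are more sensitive to the distance from the reward.

**Theorem 2.**

*(a) For every $\gamma>0$, there is an instance with $N_{\max}=2$ in which pooled descent ends at a threshold $N$ with $R(N)\le\gamma\,\mathcal R^{\text{non-pers}}$.*

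*(b) In an ordered population, every stable $N$ satisfies $R(N)\ge R(n)$ for all $n\le N$, and*
$$R(N)\ge\frac N{N+1}\,\mathcal R^{\text{non-pers}}.$$
*For each $N\ge1$ this factor is best possible, even for endpoints of pooled descent.*

The proof is in Appendix A.1.

**Interpretation.** In ordered populations, pooling errs only toward generosity, but a small group can cause a large error. In the tight instance, a fraction $\rho$ of customers have lapsed and produce almost no revenue under any threshold. They drive the threshold down to about $\rho^{-1/2}$, at a relative cost of order $\sqrt\rho$. With $\rho=5\%$, the seller settles at $N=4$ and loses up to 20% of her revenue.

One might hope to repair pooling by recording the whole distribution of waiting times at each balance. The next result, proved in Appendix A.2, shows that this is not enough.

**Proposition 1.** *There are two populations with $N_{\max}=3$, whose unique optimal thresholds are $1$ and $3$, such that under threshold $3$ the long-run rate of cards with $W_\tau=w$ is the same in both, for every $\tau$ and $w$.*

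A devaluation-free seller cannot try threshold 1 and then return to 3, so these statistics leave her unable to decide. We next use the information they omit, namely which waiting times appear together on the same card.

## 4. On the Information in a Single Card

### 4.1. An Unbiased Estimator of Long-Run Revenue

The natural estimate of $R_j(n)$ from a card of threshold $n$ is $n/C$, the number of purchases divided by the elapsed time. It is badly biased. If $\phi_j\equiv p$, then $\mathbb E[n/(C-1)]=p$ (Haldane 1945), and $\mathbb E[n/C]\sim p$ as $p\to0$. The true revenue is $pn/(n+1)$. For infrequent customers, the natural estimate therefore misses the entire cost of the free item, and averaging over more customers does not help.

Let $\ell_w(s)=\sum_{i=0}^w\binom wi(-s)^i/i!$ be the Laguerre polynomial of degree $w$. For a card $w=(w_0,\dots,w_N)$ and $n\in[N]$, define
$$f_n(w)=n\int_0^\infty e^{-(n+1)s}\prod_{\tau=0}^n\ell_{w_\tau}(s)\,ds.\tag{3}$$

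**Theorem 3.** *Let $1\le n\le N$, and let $W$ be a card completed by customer $j$ under threshold $N$.*

*(a) $\mathbb E[f_n(W)]=R_j(n)$, whatever the curve $\phi_j$.*

*(b) $0<f_n(w)\le n/(n+1)$ for every $w$.*

*(c) No other function of the card satisfies (a).*

The interval in (b) is exactly the set of values that $R_j(n)$ can take. For "Buy One, Get One Free," the estimator is
$$f_1(w)=\binom{w_0+w_1}{w_0}\,2^{-(w_0+w_1+1)}.$$
The cards $(1,1)$ and $(2,0)$ take equally long to complete, but score $1/4$ and $1/8$. In general, expanding the product in (3) and integrating term by term gives all of $f_1,\dots,f_N$ in $O(C^2)$ rational operations.

*Proof.* **Step 1: The generating function.** We use the standard identity
$$\sum_{k\ge0}\ell_k(s)x^k=\frac{e^{-sx/(1-x)}}{1-x},\qquad |x|<1.$$
For $s\ge0$ we have $|\ell_k(s)|\le\ell_k(-s)$. Hence $\sum_k|\ell_k(s)|x^k\le\frac32e^{s/2}$ for $0\le x\le1/3$. Regarding $f_n$ as a function of $(w_0,\dots,w_n)$, we may therefore sum under the integral in (3). For $z\in[0,1/3]^{n+1}$, this gives
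$$\sum_wf_n(w)z^w=\frac{n}{\prod_{\tau=0}^n(1-z_\tau)\cdot\sum_{\tau=0}^n(1-z_\tau)^{-1}}.\tag{4}$$
The denominator is Szegő's polynomial.

**Step 2: Positivity.** Let $\xi\in\mathbb C^{n+1}$ be a standard complex Gaussian vector. Let $u=(n+1)^{-1/2}(1,\dots,1)^\top$, $P=I-uu^\top$ and $\eta=P\xi$. For $z\in[0,1)^{n+1}$ and $Z=\operatorname{diag}(z)$, the eigenvalues of $PZP$ lie in $[0,1)$. Therefore
$$\mathbb E\exp\Big(\sum_\tau z_\tau|\eta_\tau|^2\Big)=\frac1{\det(I-PZP)}=\frac1{\det(I-Z+Zuu^\top)},$$
where the second equality uses $P^2=P$. By the matrix determinant lemma, the last determinant equals
$$\prod_\tau(1-z_\tau)\cdot\Big(1+\frac1{n+1}\sum_\tau\frac{z_\tau}{1-z_\tau}\Big)=\frac{1}{n+1}\prod_\tau(1-z_\tau)\cdot\sum_\tau\frac1{1-z_\tau}.$$
Expand the exponential, apply Tonelli's theorem, and compare coefficients with (4). We obtain
$$f_n(w)=\frac n{n+1}\,\mathbb E\prod_{\tau=0}^n\frac{|\eta_\tau|^{2w_\tau}}{w_\tau!}>0.$$
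The same computation shows that (4) holds on all of $[0,1)^{n+1}$.

**Step 3: Unbiasedness.** Set $z_\tau=1-\phi_j(\tau)$ in (4) and multiply by $\prod_{\tau\le n}\phi_j(\tau)$. The left side becomes $\mathbb E[f_n(W)]$ and the right side becomes $n/L_j(n)$.

**Step 4: The upper bound.** Multiply (4) by $\sum_\tau(1-z_\tau)^{-1}$ and take the coefficient of $z^w$. With $e_\tau$ denoting a unit vector,
$$\sum_{\tau=0}^n\sum_{i=0}^{w_\tau}f_n(w-ie_\tau)=n.$$
All terms are positive, and those with $i=0$ sum to $(n+1)f_n(w)$. This proves (b).

**Step 5: Uniqueness.** If $g$ also satisfies (a), then $\sum_w(g(w)-f_n(w))z^w$ converges absolutely to zero on the open set $\{0<z_0<\dots<z_N<1\}$. The series then converges on the open unit polydisc and vanishes identically there. Hence $g=f_n$. ∎

Hoeffding's inequality and a union bound give the following.

**Corollary 1.** *Suppose each customer hands in one card completed under threshold $N_{\max}$, and let $\hat R(n)$ be the average of $f_n$ over these cards. For every population, with probability at least $1-\delta$,*
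$$\max_{n\in[N_{\max}]}|\hat R(n)-R(n)|\le\sqrt{\frac{\ln(2N_{\max}/\delta)}{2M}}.$$

### 4.2. Estimating the Value of Personalization

Before investing in customer tracking, a seller may want to use the same cards to estimate what personalization would earn. This is possible, but only very slowly.

**Theorem 4.** *Fix $N_{\max}\ge2$, and suppose all baselines are known to equal $1/3$. Given the cards of Corollary 1, $\mathcal R^{\text{non-pers}}$ can be estimated with expected absolute error $O(M^{-1/2})$. In contrast, as $M\to\infty$,*
$$\inf_{\widehat{\mathrm{VoP}}}\ \sup_{\phi_1,\dots,\phi_M}\mathbb E\big|\widehat{\mathrm{VoP}}-\mathrm{VoP}\big|=\Theta\Big(\frac1{\log M}\Big).$$

The proof is in Appendix B.

**Intuition.** A uniform program averages over customers and then maximizes, so it needs only the smooth quantities $R_j(n)$. A personalized program maximizes first. This creates a kink wherever a customer's best threshold changes. Cards from $M$ customers reveal only about $\log M$ moments of the distribution of curves, and $d$ moments determine the average of a kinked function only to within order $1/d$.

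## 5. The Learning Setting

### 5.1. Setup

The seller now operates for $T$ periods, starting from zero balances, and sets a common threshold $N_t$ in period $t$. She knows a bound $L\ge\max_jL_j(N_{\max})$. If all purchase probabilities are at least $\mu_{\min}$, as Hssaine et al. assume, she may take $L=(N_{\max}+1)/\mu_{\min}$.

**Policies and regret metric.** A policy is *devaluation-free* if it never raises the threshold, except that it may close the program permanently. Its regret is
$$\mathrm{Regret}=M\sum_{t=1}^T\big(\mathcal R^{\text{non-pers}}-R(N_t)\big).$$

**Definition 1 (Anonymous Policy).** A policy is *anonymous* if it divides the horizon into epochs with a fixed threshold in each, and observes only each epoch's *pile*. The pile is the unordered multiset of vectors $W$ of the cards that were both issued and redeemed within the epoch.

### 5.2. Regret Lower Bound

To measure the cost of anonymity, we need a benchmark for sellers who are not anonymous. Hssaine et al. prove a lower bound of order $\sqrt{MT}$. The following version, proved in Appendix C, includes the dependence on $L$.

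**Theorem 5.** *Let $N_{\max}=2$ and $L\ge48$, and let $M$ and $T$ be even with $MT\ge L$. Consider any devaluation-free policy, even one that observes all identities, types and purchases. There is an instance with two types on which*
$$\mathbb E[\mathrm{Regret}]\ge\frac{\sqrt{LMT}}{768}.$$

## 6. An Anonymous, Devaluation-Free Algorithm

### 6.1. Algorithm Description

Customer $j$ adds cards to the pile at rate $1/L_j(N)$. To count all customers equally, each of her cards should be weighted by $L_j(N)$, which is unknown. Weighting by the card's own duration does not work in general, because the duration is correlated with $f_n$. We use instead the score
$$Y_n(W)=n+f_n(W)\sum_{\tau=n+1}^N(W_\tau+1).\tag{5}$$
The score has a direct reading. The last part of the card is distributed as a complete card of threshold $n$, and earns $n$. The time spent on the earlier stamps is valued at the rate estimated from that last part.

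**Lemma 1.** *For a card of customer $j$ under threshold $N\ge n$, we have $0\le Y_n\le C$ and $\mathbb E[Y_n]=R_j(n)\,\mathbb E[C]$.*

*Proof.* The bounds follow from $0\le f_n\le1$. The two factors in (5) depend on disjoint coordinates of $W$, so they are independent. By Theorem 3,
$$\mathbb E[Y_n]=n+R_j(n)\big(L_j(N)-L_j(n)\big)=R_j(n)L_j(N).\qquad∎$$

We insert these scores into the elimination scheme of Hssaine et al. Set
$$\Lambda=\ln(6N_{\max}MT^2),\qquad T_h=2^{h-1},\qquad\Delta_h=8\sqrt{\frac{L\Lambda}{MT_h}}+\frac{4L\Lambda}{T_h}.$$

**Algorithm 1.** Start with $\mathcal N_1=[N_{\max}]$. For $h=1,2,\dots$, until the horizon ends:

1. Offer the threshold $N_h=\max\mathcal N_h$ for $T_h$ periods, and collect the pile.
2. For each $n\in\mathcal N_h$, compute $\hat R_h(n)=\frac1{MT_h}\sum_{W\in\text{pile}}Y_n(W)$. Let $\hat R_h^*$ be the largest of these values.
3. If $R(\infty)>\hat R_h^*+\Delta_h$, close the program permanently.
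4. Otherwise, set $\mathcal N_{h+1}=\{n\in\mathcal N_h:\hat R_h(n)\ge\hat R_h^*-2\Delta_h\}$.

### 6.2. Regret Guarantee

**Theorem 6.** *Algorithm 1 is anonymous and devaluation-free. For every population with $\max_jL_j(N_{\max})\le L$,*
$$\mathbb E[\mathrm{Regret}]\le155\sqrt{LMT\Lambda}+32LM\Lambda\log_2T+2M.$$

**Proof sketch.** By Lemma 1, the quantities $Y_n-R_j(n)C$ are independent and centered along the cards of customer $j$. Her total score in an epoch is therefore $R_j(n)T_h$, up to a martingale term and the two cards that straddle the ends of the epoch. The analysis groups cards by customer, but the algorithm needs only their sum. Appendix D gives the full proof.

**Dependence on $M$ and $T$.** For $T\ge LM$, the bound matches Theorem 5 up to logarithmic factors. In that regime, anonymity does not change the worst-case order of regret in $L$, $M$ and $T$. For shorter horizons, the second term amounts to a polylogarithmic number of card durations per customer.

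**Dependence on heterogeneity and $N_{\max}$.** With $K$ observed types in proportions $\rho_k$, the leading term of Hssaine et al. is proportional to $N_{\max}\big(\sum_k\sqrt{\rho_k}\big)\sqrt{MT}$. They ask whether these two factors are necessary. Ours is $\widetilde O(\sqrt{N_{\max}MT/\mu_{\min}})$. For fixed $\mu_{\min}$, and up to logarithms, the dependence on the proportions can thus be removed and $N_{\max}$ can be replaced by its square root. Our analysis also makes no use of mixing times.

## 7. Conclusion

A seller who treats all customers alike does not need to tell them apart in order to learn. She must still account for their differences, since pooling steers her toward the geometric mean of their revenues. The dates on individual cards are enough to do so, under arbitrary heterogeneity and without devaluing points.

Several questions remain. We have not shown that the additive term $LM$ in Theorem 6 is necessary. Our model has no lost or abandoned cards, which would bias the pile toward fast completions. It would also be useful to know which laws of waiting times, beyond the geometric, admit a bounded one-card estimator.

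## References

Askey R, Gasper G (1972) Certain rational functions whose power series have positive coefficients. *Amer. Math. Monthly* 79.

Bonhomme S (2012) Functional differencing. *Econometrica* 80.

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Chen N (2021) Multi-armed bandit requiring monotone arm sequences. arXiv:2106.03790.

Cooper WL, Homem-de-Mello T, Kleywegt AJ (2006) Models of the spiral-down effect in revenue management. *Oper. Res.* 54.

DeGroot MH (1959) Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.* 30.

Esponda I, Pouzo D (2016) Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica* 84.

Glynn PW, Rhee CH (2014) Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.* 51A.

Haldane JBS (1945) On a method of estimating frequencies. *Biometrika* 33.

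Hartmann WR, Viard VB (2008) Do frequency reward programs create switching costs? *Quant. Marketing Econom.* 6.

Hssaine C, Hu Y, Pike-Burke C (2025) On the limited cost of consistency in points-based rewards programs. arXiv:2506.03911.

Hunter DR, Lange K (2004) A tutorial on MM algorithms. *Amer. Statist.* 58.

Ismail MEH, Tamhankar MV (1979) A combinatorial approach to some positivity problems. *SIAM J. Math. Anal.* 10.

Kivetz R, Urminsky O, Zheng Y (2006) The goal-gradient hypothesis resurrected. *J. Marketing Res.* 43.

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Liu Y (2007) The long-term impact of loyalty programs on consumer purchase behavior and loyalty. *J. Marketing* 71.

Liu Y, Sun Y, Zhang D (2021) An analysis of "Buy X, Get One Free" reward programs. *Oper. Res.* 69.

Moka S, Kroese DP, Juneja S (2019) Unbiased estimation of the reciprocal mean for non-negative random variables. arXiv:1907.01843.

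Neyman J, Scott EL (1948) Consistent estimates based on partially consistent observations. *Econometrica* 16.

Salem J, Gupta S, Kamble V (2021) Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287.

Scott AD, Sokal AD (2014) Complete monotonicity for inverse powers of some combinatorially defined polynomials. *Acta Math.* 213.

Szegő G (1933) Über gewisse Potenzreihen mit lauter positiven Koeffizienten. *Math. Z.* 37.

Timan AF (1963) *Theory of Approximation of Functions of a Real Variable* (Pergamon).

Zhao H, Chen W (2019) Stochastic one-sided full-information bandit. arXiv:1906.08656.

## Appendix A. Section 3 Omitted Proofs

### A.1. Proof of Theorem 2

**Part (a).** Take four customers with $\phi\equiv\epsilon$ and one with $\phi=(1,1,\epsilon)$. Each of the first four has $R_j(2)/R_j(1)=4/3$, so the average of this ratio exceeds $16/15$. By (2), threshold 2 is stable. However, $R(2)\le2\epsilon$ and $R(1)\ge1/10$. Let $\epsilon\to0$.

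**Part (b), the bound.** For $i<j$, the ratio $R_j(n)/R_i(n)=L_i(n)/L_j(n)$ is an average of the numbers $\phi_j(\tau)/\phi_i(\tau)$ over $\tau\le n$, with weights $1/\phi_j(\tau)$. These numbers are at least one and non-decreasing in $\tau$. The ratio is therefore at least one and non-decreasing in $n$.

It follows that, for $n\le N$, both $R_j(n)$ and $R_j(N)/R_j(n)$ are non-decreasing in $j$. By Chebyshev's sum inequality, and then by stability and (2),
$$R(N)=\frac1M\sum_jR_j(n)\frac{R_j(N)}{R_j(n)}\ge R(n)\cdot\frac1M\sum_j\frac{R_j(N)}{R_j(n)}\ge R(n).$$
For finite $n>N$, monotonicity of $\phi_j$ gives
$$R_j(n)\le\frac{n+1}{L_j(n)}\le\frac{N+1}{L_j(N)}=\frac{N+1}NR_j(N).$$
Also $\bar\phi_j\le\phi_j(N)\le(N+1)/L_j(N)$. Averaging over $j$ completes the bound.

**Part (b), tightness.** Fix $N$, some $N_{\max}>N$, and a rational $\rho$ with $(N+1)^{-2}<\rho<N^{-2}$. A fraction $\rho$ of customers have $\phi(\tau)=\epsilon^{\tau+1}$, and the rest have $\phi\equiv1$. This population is ordered.

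For $n<m$, the first group has $R_j(m)/R_j(n)\to0$ as $\epsilon\to0$. Thus
$$\frac1M\sum_j\frac{R_j(m)}{R_j(n)}\longrightarrow(1-\rho)\,\frac m{m+1}\cdot\frac{n+1}n.$$
Over $n<m$, the limit is uniquely minimized at $n=m-1$, where it equals $(1-\rho)/(1-m^{-2})$. This is less than one for $m>N$, and greater than one for $m=N\ge2$. Threshold 1 is always stable. For small $\epsilon$, pooled descent therefore moves down one step at a time and stops at $N$. Finally,
$$\frac{R(N)}{R(N_{\max})}\longrightarrow\frac N{N+1}\cdot\frac{N_{\max}+1}{N_{\max}},$$
and $N_{\max}$ is arbitrary. ∎

### A.2. Proof of Proposition 1

We describe each customer by the vector $(1/\phi(0),\dots,1/\phi(3))$. Both populations contain two customers $(1,1,1,1)$ and one customer $(1,1,89,89)$. The first also contains $(2,3,3,4)$ and $(1,2,4,5)$. The second instead contains $(2,2,4,4)$ and $(1,3,3,5)$.

Each of these last four customers completes cards at rate $1/12$. In each coordinate, the two pairs take the same two values. Hence the rate of cards with $W_\tau=w$ is the same in both populations.

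In both, $5R(3)=2+\frac1{60}$ and $5R(2)=\frac43+\frac2{91}+\frac{15}{28}<2$. However, $5R(1)=2+\frac1{30}$ in the first population and $5R(1)=2$ in the second. ∎

## Appendix B. Section 4 Omitted Proofs

### B.1. Proof of Theorem 4

We use three classical facts from approximation theory (see Timan 1963).

* **(F1)** Every polynomial of degree at most $d\ge1$ differs from $|y|$ by at least $c/d$ somewhere on $[-1,1]$, for an absolute constant $c>0$ (Bernstein).
* **(F2)** A Lipschitz function on $[0,1]^m$ can be uniformly approximated to within $O(1/d)$ by a polynomial of degree at most $d$ in each variable (Jackson).
* **(F3)** A complex polynomial of degree at most $d$ that is bounded by one on $[0,1]$ is bounded by $(3+2\sqrt2)^d\le6^d$ on the unit disc (Bernstein's ellipse inequality).

**Reduction.** By Corollary 1, $\max\{1/3,\max_n\hat R(n)\}$ estimates $\mathcal R^{\text{non-pers}}$ with expected error $O(M^{-1/2})$. Both optimal revenues lie in $[1/3,1]$, and estimates can be clipped to the feasible range. Products and quotients are Lipschitz on these ranges. It therefore suffices to prove the rate $\Theta(1/\log M)$ for $\mathcal R^{\text{pers}}$.

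**Lower bound.** For $x\in J=[1/3,2/3]$, consider the curve with $\phi(0)=\phi(1)=1$, $\phi(2)=x$, and $\phi(\tau)=1/3$ for $\tau\ge3$. Threshold 1 earns $1/2$ and threshold 2 earns $2x/(2x+1)$. A threshold $n\ge3$ earns at most $n/(3n-5/2)<1/2$. The personalized revenue is thus
$$V(x)=\frac12+\frac{(x-1/2)^+}{2x+1}.$$
Let $E_d$ be the uniform distance on $J$ from $V$ to the polynomials of degree at most $d$. Since
$$|x-\tfrac12|=2(2x+1)\big(V(x)-\tfrac12\big)-(x-\tfrac12),$$
fact (F1) gives $E_d\ge c_1/d$ for an absolute constant $c_1>0$.

By the Hahn–Banach and Riesz theorems, there is a signed measure on $J$ of norm one that annihilates these polynomials and integrates $V$ to $E_d$. Doubling its positive and negative parts gives probability measures $\nu_1$ and $\nu_0$ with the same first $d$ moments. The means $v_i=\int V\,d\nu_i$ satisfy $v_1-v_0=2E_d$.

Draw the customers' parameters independently from $\nu_i$. On each card only $W_2$ depends on $x$, through the probabilities $p_w(x)=x(1-x)^w$. On the complex circle $|x-1/2|=1/3$, we have $|p_w|\le(5/6)^{w+1}$. By Cauchy's estimates, $p_w$ differs on $J$ from its degree-$d$ Taylor polynomial at $1/2$ by at most $(5/6)^{w+1}2^{-d}$. The two laws of one card are therefore within total variation distance
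$$\sum_{w\ge0}(5/6)^{w+1}2^{-d}=5\cdot2^{-d}.$$

Take $d=\lceil\log_2(20M)\rceil$. The two laws of all $M$ cards are then within distance $1/4$. Hence every estimator $\hat v$ satisfies
$$\mathbb E_0|\hat v-v_0|+\mathbb E_1|\hat v-v_1|\ge\tfrac34(v_1-v_0)=\tfrac32E_d.$$
Also $\mathbb E_i|\mathcal R^{\text{pers}}-v_i|\le M^{-1/2}$. Some population thus has expected error at least $\frac34E_d-M^{-1/2}=\Omega(1/\log M)$.

**Upper bound.** Let $m=N_{\max}+1$ and $z_\tau=1-\phi(\tau)$. The partial derivatives of $n/\sum_{\tau\le n}(1-z_\tau)^{-1}$ are at most $n$ in absolute value. A customer's personalized revenue is the maximum of these functions and $1/3$, so it extends to a Lipschitz function of $z\in[0,1]^m$.

By (F2), this function is within $c_2/d$ of a polynomial $\sum_ka_kz^k$ of degree at most $d$ in each variable, where $c_2$ depends only on $m$. Apply (F3) in each variable and then Cauchy's estimates. This gives $|a_k|\le(1+c_2)6^{md}$. There are at most $2^{md}$ coefficients, so $\sum_k|a_k|\le(1+c_2)12^{md}$.

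The statistic $\sum_ka_k\prod_\tau\mathbf 1\{W_\tau\ge k_\tau\}$ is unbiased for the polynomial. Its average over the $M$ cards therefore estimates $\mathcal R^{\text{pers}}$ with expected error at most
$$\frac{c_2}d+\frac{(1+c_2)12^{md}}{\sqrt M}.$$
Taking $d=\lfloor\ln M/(4m\ln12)\rfloor$ gives $O(1/\log M)$. ∎

## Appendix C. Section 5 Omitted Proofs

### C.1. Proof of Theorem 5

**The instances.** Let $\epsilon=\frac1{16}\sqrt{L/(MT)}\le\frac1{16}$ and $\theta_\pm=\frac14\pm\epsilon$. Half of the customers are *responsive*, with $\phi=(\theta,\theta,2/L)$ for some $\theta\in\{\theta_-,\theta_+\}$. For them,
$$R_j(1)-R_j(2)=g(\theta):=\frac\theta2-\frac{4\theta}{4+L\theta}.$$
Since $L\ge48$, we have $g(1/4)\in[1/16,1/8]$. Moreover, $g'(\theta)=\frac12-16/(4+L\theta)^2\ge\frac13$ for $\theta\ge3/16$.

The other half have $\phi\equiv6g(1/4)$, so that $R_j(1)-R_j(2)=-g(1/4)$. All curves are non-increasing and satisfy $L_j(2)\le L$. It follows that $R(1)-R(2)\ge\epsilon/6$ under $\theta_+$, and $R(2)-R(1)\ge\epsilon/6$ under $\theta_-$. Closing the program earns nothing.

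**Reduction to testing.** Let $E$ be the event that $N_t=2$ for all $t\le T/2$. Under $\theta_+$, regret on $E$ is at least $MT\epsilon/12$. Under $\theta_-$, the same holds on $E^c$, because the policy cannot return to threshold 2.

The probability of $E$ is unchanged if we feed the policy data from an auxiliary process whose threshold is held at 2 for $T/2$ periods. Indeed, the two processes agree until the policy first leaves threshold 2.

**The information bound.** In the auxiliary process, the instances differ only when a responsive customer has $\tau\le1$. In expectation, each such customer enters these states at most $(T/2)(2/L)=T/L$ times. Under $\theta_+$, each visit lasts $2/\theta_+\le8$ periods on average. The expected number of informative observations is thus at most $4MT/L$.

Each of them contributes relative entropy at most $4\epsilon^2/(\theta_-(1-\theta_-))\le27\epsilon^2$. By the chain rule, the total is at most $108/256<1/2$. Pinsker's inequality gives $\mathbb P_+(E)+\mathbb P_-(E^c)\ge1/2$. One of the two instances therefore has expected regret at least $MT\epsilon/48=\sqrt{LMT}/768$. ∎

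## Appendix D. Section 6 Omitted Proofs

### D.1. Concentration of the Scores

**Lemma 2.** *Condition on the history up to the start of an epoch $h$ that is completed within the horizon. With probability at least $1-T_h/T^2$, we have $|\hat R_h(n)-R(n)|\le\Delta_h$ for all $n\in\mathcal N_h$.*

*Proof.* Write $t=T_h$ and $b=2L\Lambda$. By Lemma 1, $\hat R_h(n)\in[0,1]$. If $t<b$, then $\Delta_h>1$ and there is nothing to prove. Assume $t\ge b$.

**Moments of a card.** A geometric variable $X\ge1$ with success probability $p$ satisfies
$$\mathbb E[X^k]\le\mathbb E[X(X+1)\cdots(X+k-1)]=k!/p^k.$$
By Minkowski's inequality, a sum $C$ of such variables with mean $\mu\le L$ satisfies $\mathbb E[C^k]\le k!\,\mu^k$. In particular, $\mathbb E[e^{C/(2L)}]\le2$, and so
$$\mathbb P(C>b)\le2e^{-\Lambda}.\tag{6}$$

For a card of customer $j$, let $D=Y_n-R_j(n)C$. By Lemma 1, $\mathbb E[D]=0$ and $|D|\le C$. For $|\lambda|\le1/(6L)$, the variable $U=\lambda D-6\lambda^2LC$ satisfies $|U|\le2|\lambda|C$. Since $2|\lambda|\mu\le1/3$,
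$$\mathbb E[e^U]\le1-6\lambda^2L\mu+\sum_{k\ge2}(2|\lambda|\mu)^k\le1-6\lambda^2L\mu+6\lambda^2\mu^2\le1.\tag{7}$$

**Boundary cards.** For the analysis, continue the epoch forever at the same threshold. Let $B_j$ be the number of periods that customer $j$ spends finishing a card issued before the epoch, with $B_j=0$ if there is none. By memorylessness, $B_j$ satisfies (6). Her later cards are i.i.d. and independent of $B_j$. Denote their durations by $C_{ji}$, their scores by $Y_{ji}$ and their centered scores by $D_{ji}$. Define
$$\sigma_j=\min\Big\{k\ge0:B_j+\sum_{i\le k}C_{ji}>t\Big\},\qquad Z_j=\sum_{i\le\sigma_j}D_{ji}.$$
Then $\sigma_j\le t$ is a stopping time, and her cards in the pile are those with $i<\sigma_j$.

Let $A$ be the event that $B_j\le b$ and $C_{ji}\le b$ for all $j$ and all $i\le t$. By (6), $\mathbb P(A^c)\le4Mte^{-\Lambda}$. On $A$, we have $\sum_{i\le\sigma_j}C_{ji}\le t+b\le2t$. We also claim that, on $A$,
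$$\Big|\sum_{i<\sigma_j}Y_{ji}-R_j(n)t-Z_j\Big|\le2b.\tag{8}$$
Indeed, $B_j\le b\le t$ implies $\sigma_j\ge1$. The expression inside the absolute value then equals
$$-Y_{j\sigma_j}+R_j(n)\Big(\sum_{i\le\sigma_j}C_{ji}-t\Big).$$
Here $0\le Y_{j\sigma_j}\le b$, and the term in parentheses lies between $-B_j$ and $C_{j\sigma_j}$.

**The martingale term.** By (7), optional stopping, and independence across customers,
$$\mathbb E\exp\Big(\lambda\sum_jZ_j-6\lambda^2L\sum_j\sum_{i\le\sigma_j}C_{ji}\Big)\le1.$$
Take $\lambda=\pm\sqrt{\Lambda/(18LMt)}$. This is admissible because $t\ge2L\Lambda$. Apply Markov's inequality for both signs and all $n$. Outside an event of probability $2N_{\max}e^{-\Lambda}$, we obtain on $A$
$$\Big|\sum_jZ_j\Big|\le12|\lambda|LMt+\frac\Lambda{|\lambda|}\le8\sqrt{LMt\Lambda}.$$
Summing (8) over $j$ and dividing by $Mt$ gives $|\hat R_h(n)-R(n)|\le\Delta_h$. The total failure probability is at most $6N_{\max}Mte^{-\Lambda}=t/T^2$. ∎

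### D.2. Proof of Theorem 6

The algorithm uses only the piles, so it is anonymous. The sets $\mathcal N_h$ are nonempty and nested, so it is devaluation-free.

Let $H$ be the epoch containing period $T$, so that $2^{H-1}\le T$. By Lemma 2, with probability at least $1-1/T$, the estimates are accurate to within $\Delta_h$ in every epoch $h<H$ that is run. The complementary event contributes at most $M$ to the expected regret. So does the first epoch.

Assume now that all these estimates are accurate, and let $N^*$ maximize $R$ over $[N_{\max}]$. If $N^*\in\mathcal N_h$, then $|\hat R_h^*-R(N^*)|\le\Delta_h$, and
$$\hat R_h(N^*)\ge R(N^*)-\Delta_h\ge\hat R_h^*-2\Delta_h.$$
By induction, $N^*$ is never eliminated. There are two cases at the end of epoch $h$.

**Case 1: the program is closed.** Then $R(\infty)>\hat R_h^*+\Delta_h\ge R(N^*)$, and no further regret is incurred.

**Case 2: the program continues.** Then $R(\infty)$ and $R(N^*)$ are both at most $\hat R_h^*+\Delta_h$, while $R(N_{h+1})\ge\hat R_h^*-3\Delta_h$. Epoch $h+1$ has at most $2T_h$ periods, so its regret is at most $8MT_h\Delta_h$.

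Summing over epochs,
$$\mathbb E[\mathrm{Regret}]\le2M+64\sqrt{LM\Lambda}\sum_{h=1}^{H-1}\sqrt{T_h}+32LM\Lambda(H-1).$$
The theorem follows from $\sum_{h<H}\sqrt{T_h}\le\sqrt T/(\sqrt2-1)$ and $H-1\le\log_2T$. ∎
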